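\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hbeta}{\hat\beta}
\newcommand{\htheta}{\hat\theta}
\newcommand{\trans}{^{\top}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lbar}{\overline L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Finite Variance Is Enough for\\ Dimension-Free Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
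We consider $T$ linear regressions that share $s$ relevant variables out of
$M$. Under Gaussian noise, the error bounds for the group Lasso become free of
$M$ when $T$ is large. Lounici, Pontil, Tsybakov and van de Geer, who found
this effect, concluded that it is lost if the noise has only a finite variance.
We show that it is not. For bounded designs with a restricted eigenvalue
property, two moments give the Gaussian minimax rate, and the dimension
disappears as soon as $T\ge\log M$. For general designs we obtain upper and
lower bounds on the worst-case error of the group Lasso that match in all
parameters, including the confidence level. Under a coherence condition and
with many tasks, we also recover the sparsity pattern in polynomial time at the
signal strength that is optimal for Gaussian noise. The main tool is a maximal
inequality, derived from the Lee--Yang theorem, which extends the chi-square
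bound to quadratic forms in variables with two moments. For symmetric variables
it holds with exactly the Gaussian constants.
\end{abstract}

\section{Introduction}

This paper asks how light the tails of the noise must be for a large number of
regression tasks to compensate for a large number of variables. The model is
\begin{equation}\label{model}
y_t=X_t\beta_t^*+W_t,\qquad t=1,\dots,T,
\end{equation}
where $X_t$ is a deterministic $n\times M$ matrix and the unknown vectors
$\beta_1^*,\dots,\beta_T^*$ vanish outside a common set of at most $s$ indices.
The noise variables $W_{ti}$ are independent and centered, with variance at
most $\sigma^2$. Their laws are unknown and may all be different.

For Gaussian noise, Lounici, Pontil, Tsybakov and van de Geer \cite{LPTG}
proved that the prediction error of the group Lasso is of order $\sigma^2s/n$
when $T$ is large. The factor $\log M$, which is the usual price of not knowing
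the relevant variables, is absent. Under finite variance their bound contains a
power of $\log M$ for every $T$, and they concluded that in this case the tasks
cannot remove the dimension. The same authors later recovered the effect by
assuming a fourth moment \cite{LPGT}.

There is a good reason to expect a loss. The level of regularization is set by
the largest of $M$ sums over the tasks of squared correlations between a
variable and the noise. For Gaussian noise this is a maximum of chi-square
variables, of order $T+\log M$. If we condition on the magnitudes of a
symmetric noise, the same argument multiplies $\log M$ by the largest empirical
variance among the tasks. With only two moments that variance can be of order
$T$, so the sum $T+\log M$ becomes the product $T\log M$. Our main finding is
that the sum is nevertheless the right order.

Section \ref{sec:method} fixes the notation and reviews earlier results. In
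Section \ref{sec:max} we prove that the chi-square bound on the expected
maximum needs only two moments (Theorem \ref{th:max}). Section \ref{sec:oracle}
gives oracle inequalities for the group Lasso (Theorem \ref{th:upper}), which
have the Gaussian minimax order for bounded designs. In Section
\ref{sec:lower} we show that no term of the prediction bound can be improved,
whatever the tuning (Theorem \ref{th:lower}). Section \ref{sec:select} deals
with the sparsity pattern. There we reduce the required squared signal from
order $T\log M$ to order $\sqrt{T\log M}$ for large $T$ (Theorem
\ref{th:select}), which is optimal even for Gaussian noise.

\section{Method and related work}\label{sec:method}

We follow the notation of \cite{LPTG}. Let $\N_k=\{1,\dots,k\}$, $M\ge3$ and
$1\le s\le M$. The vectors $y,W,\beta^*$ are obtained by stacking over the
tasks, $X$ is block diagonal with blocks $X_t$, and $x_{ti}\trans$ is the
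$i$-th row of $X_t$. For $\beta\in\R^{MT}$ we put
$\beta^j=(\beta_{tj}:t\in\N_T)$, $\|\beta\|_{2,1}=\sum_j\|\beta^j\|$,
$J(\beta)=\{j:\beta^j\ne0\}$ and $M(\beta)=|J(\beta)|$. Here $\|\cdot\|$ is the
Euclidean norm. The vector $\beta_J$ keeps the groups $\beta^j$ with $j\in J$
and has zeros elsewhere. The letters $c,C$ stand for positive absolute
constants, and $\eps_1,\eps_2,\dots$ for independent uniform signs.

The following assumption is in force in all statements about the model
\eqref{model}.

\begin{assumption}\label{ass:main}
The $W_{ti}$ are independent, $\E W_{ti}=0$ and $\E W_{ti}^2\le\sigma^2$. Every
column of every $X_t$ has norm $\sqrt n$, and
\[
\frac1n\sum_{i=1}^n\max_{1\le j\le M}(x_{ti})_j^2\le L_t,\qquad t\in\N_T .
\]
\end{assumption}

Necessarily $L_t\ge1$, and $L_t=n$ is always admissible. If the entries of $X$
are bounded by $K$, we can take $L_t=K^2$. We write
\[
\Lbar=\frac1T\sum_{t=1}^TL_t,\qquad \Lmax=\max_tL_t,\qquad
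\ell=\frac{\Lmax}{\log(e\Lmax)} .
\]

The group Lasso \cite{YL} is any solution $\hbeta$ of
\begin{equation}\label{gl}
\min_\beta\ \frac1{nT}\|X\beta-y\|^2+2\lambda\|\beta\|_{2,1}.
\end{equation}
In the proofs we use the matrix $U=X/\sqrt n$, whose $t$-th block has unit
columns $u_{t1},\dots,u_{tM}$, together with
\[
\theta^*=\sqrt n\,\beta^*,\qquad \htheta=\sqrt n\,\hbeta,\qquad
\Delta=\htheta-\theta^*,\qquad \rho=\lambda T\sqrt n .
\]
Then $\htheta$ minimizes $\|U\theta-y\|^2+2\rho\|\theta\|_{2,1}$, and the
optimality conditions read
\begin{equation}\label{kkt}
\|(U\trans(W-U\Delta))^j\|\le\rho\ \text{ for all }j,\qquad
(U\trans(W-U\Delta))^j=\rho\frac{\htheta^j}{\|\htheta^j\|}\ \text{ if }
\htheta^j\ne0 .
\end{equation}
The noise enters through the quantities
\[
Z_j=\|(U\trans W)^j\|=\Big(\sum_{t=1}^T\ip{u_{tj}}{W_t}^2\Big)^{1/2},
\]
whose ordered values are $Z_{(1)}\ge\dots\ge Z_{(M)}$. The coherence of the
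design is $\mu=\max_t\max_{j\ne k}|\ip{u_{tj}}{u_{tk}}|$.

We now turn to earlier work. Under a restricted eigenvalue condition
\cite{BRT}, the known prediction bounds for \eqref{gl} equal $\sigma^2s/n$
times a factor that depends on the noise. For Gaussian noise the factor is
$1+(\log M)/T$, and the minimax lower bound has $1+\log(eM/s)/T$ \cite{LPGT}.
For finite variance and bounded $\Lbar$ it is $(\log M)^{1+\epsilon}$
\cite[Theorem 5.1]{LPTG}. For bounded fourth moments and bounded $\Lmax$ it is
$1+(\log M)^{3/2+\epsilon}/\sqrt T$ \cite[Theorem 8.1]{LPGT}. In the last two
results $\epsilon>0$ serves to make the probability tend to one. The fourth
moment bound is the best we know of for this estimator with deterministic
designs and heavy tails, and it removes the dimension only after about
$\log^3M$ tasks. Robust losses, as in \cite{SZF}, are a different way to handle
heavy tails. They change the estimator and are not studied here.

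For $T=1$, the expectation of $\max_jZ_j^2$ is controlled by Nemirovski's
inequality \cite{DGVW}. Basu and Kuchibhotla \cite{BK} sharpened the bound on
the expected maximum by combining truncation with Bennett's inequality. In our
notation, they replace $L_1$ by $L_1/\log(eL_1)$. We use their combination in
Lemma \ref{lem:comp}, where it has to work at all truncation levels at once.
Applied task by task, either inequality gives the product $T\log M$. The
Gaussian bound that we extend is due to Laurent and Massart \cite{LM}.
Probabilistic inequalities were derived from the Lee--Yang theorem and
Hadamard's factorization by Newman \cite{Newman}; see also \cite{HNT}. We are
not aware of an earlier use of this method to remove moment assumptions.

The use of order statistics to replace $\log M$ by $\log(eM/s)$ is taken from
\cite{BLT}; a version for groups and sub-Gaussian noise is in \cite{Dedieu}.
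Optimal thresholds for group selection in the Gaussian sequence model, which
corresponds to orthogonal designs, are studied in \cite{KLW,BMNT}. Our selector
combines simultaneous greedy selection \cite{TGS} with Rao's unbiased
estimation of unequal variances \cite{Rao}.

\section{Maximal inequality}\label{sec:max}

For $\eta>0$ and $\xi\in[0,\infty)^n$ define
\[
F_\eta(\xi)=\log\E\exp\Big\{\eta\Big(\sum_{i=1}^n\eps_i\sqrt{\xi_i}\Big)^2\Big\}.
\]
This is the free energy of a ferromagnetic Ising model. It is convex along rays
from the origin. The next lemma shows that it is concave in each coordinate
separately, which is all that Jensen's inequality needs when the coordinates
are independent.

\begin{lemma}\label{lem:concave}
The function $F_\eta$ is concave in each variable. Consequently, if
$\xi_1,\dots,\xi_n$ are independent nonnegative random variables with
$\sum_i\E\xi_i\le v<1/(2\eta)$, then
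\[
\E F_\eta(\xi)\le-\tfrac12\log(1-2\eta v).
\]
\end{lemma}

\begin{proof}
Fix $\xi_2,\dots,\xi_n$. Put $S=\sum_{i\ge2}\eps_i\sqrt{\xi_i}$ and
$G(z)=\E\exp(\eta S^2+zS)$. Since $G$ is even,
\[
F_\eta(\xi)=\eta\xi_1+\log G\big(2\eta\sqrt{\xi_1}\big).
\]
If $S\equiv0$, this is linear in $\xi_1$. Otherwise discard the indices with
$\xi_i=0$ and apply Lemma \ref{lem:LY} with couplings
$2\eta\sqrt{\xi_i\xi_k}$ and fields $z\sqrt{\xi_i}$. It shows that $G(z)\ne0$
for ${\rm Re}\,z>0$. As $G$ is even and $G(0)>0$, its zeros are of the form
$\pm{\rm i}\,r_k$ with $r_k>0$. The function $\zeta\mapsto G(\sqrt\zeta)$ is
entire of order at most $1/2$, so Hadamard's factorization theorem gives
$G(\sqrt\zeta)=G(0)\prod_k(1+\zeta/r_k^2)$. Therefore
\[
F_\eta(\xi)=\eta\xi_1+\log G(0)+\sum_k\log\big(1+4\eta^2\xi_1/r_k^2\big),
\]
which is concave in $\xi_1$.

For the second claim, $0\le F_\eta(\xi)\le\eta n\sum_i\xi_i$ ensures
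integrability. Jensen's inequality, applied to one coordinate at a time, gives
$\E F_\eta(\xi)\le F_\eta(\E\xi)$. Let ${\cal N}$ be standard normal. Using
$e^{\eta x^2}=\E e^{\sqrt{2\eta}\,x{\cal N}}$ and $\cosh x\le e^{x^2/2}$, we get
\[
e^{F_\eta(\E\xi)}=\E\prod_i\cosh\big({\cal N}\sqrt{2\eta\E\xi_i}\big)
\le\E e^{\eta v{\cal N}^2}=(1-2\eta v)^{-1/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:max}
Let $W_{ti}$, $t\in\N_T$, $i\in\N_n$, be independent symmetric random
variables. Let $a_{ti}\ge0$ and $v_t>0$ satisfy
$\sum_ia_{ti}^2\E W_{ti}^2\le v_t$, and put $v=\max_tv_t$. For $t\in\N_T$ and
$j\in\N_M$, let $B_{tj}$ be an $n\times n$ matrix with zero diagonal such that
$|B_{tj}(i,k)|\le a_{ti}a_{tk}$. Set $Q_j=\sum_tW_t\trans B_{tj}W_t$. Then, for
$0<\eta<1/(2v)$,
\begin{equation}\label{entropic}
\E\log\Big(\frac1M\sum_{j=1}^Me^{\eta Q_j}\Big)
\le\sum_{t=1}^T\Big(-\frac12\log(1-2\eta v_t)-\eta v_t\Big),
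\end{equation}
and
\begin{equation}\label{maxQ}
\E\max_{1\le j\le M}Q_j\le2\Big(\log M\sum_{t=1}^Tv_t^2\Big)^{1/2}+2v\log M .
\end{equation}
If the $W_{ti}$ are centered but not necessarily symmetric, the same statements
hold with $2v_t$ and $2v$ in place of $v_t$ and $v$.
\end{theorem}

\begin{proof}
Write $W_{ti}=\eps_{ti}|W_{ti}|$ with independent signs, let $\E_\eps$ denote
the expectation over the signs, and put $\xi_{ti}=a_{ti}^2W_{ti}^2$. Every
monomial in the signs has expectation $0$ or $1$. Expanding the exponential, we
see that
\begin{equation}\label{compare}
\E\exp\Big(\sum_{i,k}b_{ik}\eps_i\eps_k\Big)\le
\E\exp\Big(\sum_{i,k}b'_{ik}\eps_i\eps_k\Big)
\qquad\text{whenever }|b_{ik}|\le b'_{ik}.
\end{equation}
Hence, for every $j$,
\[
\log\E_\eps e^{\eta W_t\trans B_{tj}W_t}
\le\log\E_\eps\exp\Big(\eta\sum_{i\ne k}\eps_{ti}\eps_{tk}
\sqrt{\xi_{ti}\xi_{tk}}\Big)=F_\eta(\xi_t)-\eta\sum_i\xi_{ti}.
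\]
The right-hand side does not depend on $j$. By Jensen's inequality for
$\E_\eps$, the left-hand side of \eqref{entropic} is at most
$\sum_t\E[F_\eta(\xi_t)-\eta\sum_i\xi_{ti}]$. Now \eqref{entropic} follows from
Lemma \ref{lem:concave}, because $x\mapsto-\frac12\log(1-2x)-x$ is increasing
on $[0,1/2)$.

The same function is bounded by $x^2/(1-2x)$. With $V=\sum_tv_t^2$, inequality
\eqref{entropic} thus implies
\[
\E\max_jQ_j\le\frac{\log M}\eta+\frac{\eta V}{1-2\eta v}.
\]
The choice $1/\eta=2v+\sqrt{V/\log M}$ gives \eqref{maxQ}.

If $W$ is only centered, let $W'$ be an independent copy. Since the diagonals
vanish, $Q_j(W)=\E[Q_j(W-W')\mid W]$. The expressions under the expectation in
\eqref{entropic} and \eqref{maxQ} are convex in $(Q_1,\dots,Q_M)$. We may
therefore replace $W$ by the symmetric vector $W-W'$, whose variances are twice
as large.
\end{proof}

\begin{corollary}\label{cor:max}
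Let the noise be as in Assumption \ref{ass:main}, and let $u_{tj}\in\R^n$ be
any vectors with $\sum_i\max_ju_{tj}(i)^2\le L_t$. Then
\[
\E\max_{1\le j\le M}\sum_{t=1}^T\ip{u_{tj}}{W_t}^2
\le\sigma^2\Big(\sqrt{T\Lbar}+2\sqrt{\Lmax\log M}\Big)^2 .
\]
If the noise is symmetric and all $L_t=1$, the right-hand side can be replaced
by $\sigma^2(T+2\sqrt{T\log M}+2\log M)$.
\end{corollary}

\begin{proof}
Take $a_{ti}=\max_j|u_{tj}(i)|$ and $v_t=\sigma^2L_t$, and let $B_{tj}$ be the
off-diagonal part of $u_{tj}u_{tj}\trans$. The sum under the maximum is at most
$\sum_{t,i}a_{ti}^2W_{ti}^2+Q_j$. Apply \eqref{maxQ} and use
$\sum_tL_t^2\le T\Lbar\Lmax$.
\end{proof}

The last bound is the chi-square bound of \cite{LM}, with the same constants.
For symmetric noise, inequality \eqref{entropic} cannot be improved for any $T$
and $\eta$. To see this, take standard Gaussian noise, let $n=M$ be a power of
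two, and let $u_{t1},\dots,u_{tM}$ be the normalized columns of a Hadamard
matrix. Then $v_t=1$ and $Q_j=Z_j^2-\|W\|^2/n$, where the $Z_j^2$ are
independent $\chi^2_T$ variables. By the law of large numbers and Fatou's
lemma, the left-hand side of \eqref{entropic} tends to the right-hand side as
$M\to\infty$. We do not know whether the factor $2$ for asymmetric noise is
needed.

\section{Sparsity oracle inequality}\label{sec:oracle}

We work under the restricted eigenvalue condition of \cite{LPTG}.

\begin{assumption}\label{ass:RE}
There is $\kappa>0$ such that $\|U\Delta\|\ge\kappa\|\Delta_J\|$ for all
$J\subseteq\N_M$ with $|J|\le s$ and all $\Delta\in\R^{MT}$ with
$\|\Delta_{J^c}\|_{2,1}\le3\|\Delta_J\|_{2,1}$.
\end{assumption}

Since $U$ has unit columns, $\kappa\le1$. Corollary \ref{cor:max} and Markov's
inequality already control the noise event on which the Gaussian proofs of
\cite{LPTG} rest. To reach the exact order we also replace $\Lmax$ by $\ell$
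and $\log M$ by $\log(eM/s)$. The first step is to find, in each task, one
integrable random variable that absorbs the heavy tails of all $M$ correlations
together.

\begin{lemma}\label{lem:comp}
Let $\eta=1/(40\sigma^2\ell)$ and
$\Lambda=\eta^{-1}\log\big(M^{-1}\sum_je^{\eta Z_j^2}\big)$. Then $\Lambda\ge0$
and $\E\Lambda\le80\sigma^2T\Lbar$.
\end{lemma}

\begin{proof}
Clearly $\Lambda\ge0$. It is a convex function of $W$, so we may replace $W$ by
$W-W'$. After rescaling, it suffices to prove $\E\Lambda\le40\sum_tL_t$ for
symmetric noise with variances at most $1$ and $\eta=1/(20\ell)$. We shall
construct functions $R_t$ of $W_t$ such that
\begin{equation}\label{comp}
\E R_t\le40L_t,\qquad
\E\exp\big\{\eta(\ip{u_{tj}}{W_t}^2-R_t)\big\}\le1\quad\text{for all }j .
\end{equation}
By independence of the tasks, \eqref{comp} gives
$\E\exp\{\eta(\Lambda-\sum_tR_t)\}\le1$, and the lemma follows from Jensen's
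inequality.

Fix a task and drop the index $t$. The function $\log(eL)/L$ decreases on
$[1,\infty)$, and the second inequality in \eqref{comp} remains true when
$\eta$ is decreased. We may therefore assume that $\eta L=\log(eL)/20$. Put
$a_i=\max_j|u_j(i)|$.

If $L\le e^2$, then $\eta L<1/4$. Take $R=F_\eta(\xi)/\eta$ with
$\xi_i=a_i^2W_i^2$. The second inequality in \eqref{comp} follows from
\eqref{compare}, and Lemma \ref{lem:concave} gives $\E R\le2L$.

Suppose that $L>e^2$. Put $w_i=a_i|W_i|/\sqrt L$, so that
$\sum_i\E w_i^2\le1$, and
\[
D=\sup_{h>0}\Big|\sum_i\big\{(w_i-h)_+-\E(w_i-h)_+\big\}\Big| .
\]
By symmetrization, $\E D^2\le4\E\sup_h|\sum_i\eps_i(w_i-h)_+|^2$. Condition on
the $w_i$ and arrange them in decreasing order. Then $(w_i-h)_+$ equals $w_i$
times a multiplier in $[0,1]$ that is nonincreasing in $i$. Summation by parts
bounds the supremum by $\max_k|\sum_{i\le k}\eps_iw_i|^2$. Doob's inequality
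now yields $\E D^2\le16$.

Fix $j$ and put $Y_i=u_j(i)W_i/\sqrt L$. Then $|Y_i|\le w_i$ and
$\sum_i\E Y_i^2\le1/L$. Given $x>0$, let $Y_i'$ be $Y_i$ clipped to $[-h,h]$,
where $h=1/x$. Since $(w-h)_+\le w^2/(4h)$,
\[
\Big|\sum_iY_i\Big|\le\Big|\sum_iY_i'\Big|+\sum_i(w_i-h)_+
\le\Big|\sum_iY_i'\Big|+\frac x4+D .
\]
The $Y_i'$ are symmetric, hence centered. Bennett's bound on the moment
generating function, at the point $\vartheta=x\log L$, gives
\[
\E\exp\Big(\pm\vartheta\sum_iY_i'\Big)
\le\exp\Big(\frac{e^{\vartheta h}-1-\vartheta h}{Lh^2}\Big)\le e^{x^2}.
\]
It follows that $\Gamma=(|\sum_iY_i|-D)_+$ satisfies, for every $x>0$,
\[
\Pr(\Gamma>5x/4)\le2e^{-x^2(\log L-1)}\le2e^{-x^2(\log L)/2}.
\]
Integrating this tail, we find $\E\exp(\frac4{25}\Gamma^2\log L)\le3$. Finally,
$\eta\ip{u_j}{W}^2\le2\eta L(\Gamma^2+D^2)$ and
$2\eta L\le\frac3{20}\log L$. Thus $R=2LD^2+\eta^{-1}\log3$ satisfies the
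second inequality in \eqref{comp}. It satisfies the first because $\E D^2\le16$
and $\eta L\ge3/20$.
\end{proof}

The second step is to extend Assumption \ref{ass:RE} to vectors outside the
cone.

\begin{lemma}\label{lem:RE}
Under Assumption \ref{ass:RE}, every $\Delta\in\R^{MT}$ and every
$H\subseteq\N_M$ with $|H|\le s$ satisfy
\[
\kappa\|\Delta_H\|\le\|U\Delta\|+\|\Delta\|_{2,1}/\sqrt s .
\]
\end{lemma}

\begin{proof}
We may take $|H|=s$. Put $h=\|\Delta\|_{2,1}/s$, and obtain $\Delta'$ from
$\Delta$ by adding $h\eps_j$ to $\Delta_{1j}$ for each $j\in H$. Then
$\|\Delta'_H\|_{2,1}\ge sh-\|\Delta_H\|_{2,1}=\|\Delta'_{H^c}\|_{2,1}$, so
$\kappa^2\|\Delta'_H\|^2\le\|U\Delta'\|^2$. Averaging over the signs gives
$\kappa^2\|\Delta_H\|^2\le\|U\Delta\|^2+sh^2$.
\end{proof}

\begin{theorem}\label{th:upper}
Consider the model \eqref{model} with $M(\beta^*)\le s$, under Assumptions
\ref{ass:main} and \ref{ass:RE}. Let $0<\delta<1$, $s_0=\max(1,\kappa^2s)$ and
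\begin{equation}\label{rate}
\lambda=54\sigma\sqrt{\frac r{nT}},\qquad\text{where}\quad
r\ge\frac{\Lbar}\delta+\frac{\Lmax}{\log(e\Lmax)}\,\frac{\log(eM/s_0)}T .
\end{equation}
Then, with probability at least $1-\delta$, every solution of \eqref{gl}
satisfies
\begin{align}
\frac1{\sqrt{nT}}\|X(\hbeta-\beta^*)\|&\le\frac{81\sigma}\kappa
\sqrt{\frac{sr}n},\label{pred}\\
\frac1{\sqrt T}\|\hbeta-\beta^*\|_{2,1}&\le\frac{324\sigma}{\kappa^2}\,
s\sqrt{\frac rn},\label{est1}\\
\frac1{\sqrt T}\|\hbeta-\beta^*\|&\le\frac{162\sigma}{\kappa^2}
\sqrt{\frac{sr}n}.\label{est2}
\end{align}
\end{theorem}

\begin{proof}
Let $\eta$ and $\Lambda$ be as in Lemma \ref{lem:comp}. We argue on the event
$\Lambda\le80\sigma^2T\Lbar/\delta$, which has probability at least $1-\delta$.
Put $z=\rho/6=9\sigma\sqrt{Tr}$. Then
$z^2\ge\Lambda+\eta^{-1}\log(eM/s_0)\ge\eta^{-1}$. The definition of $\Lambda$
gives $Z_{(k)}^2\le\Lambda+\eta^{-1}\log(M/k)$, and so
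\[
(Z_{(k)}-z)_+^2\le(Z_{(k)}^2-z^2)_+\le z^2\Big(\log\frac{s_0}{ek}\Big)_+ .
\]
Thus $H=\{j:Z_j>z\}$ has at most $s$ elements, and it is empty if $s_0=1$.
Comparing the sum over $k$ with an integral, we get
$\sum_j(Z_j-z)_+^2\le z^2\kappa^2s$. By the Cauchy--Schwarz inequality and
Lemma \ref{lem:RE},
\[
\ip W{U\Delta}\le\sum_jZ_j\|\Delta^j\|
\le z\|\Delta\|_{2,1}+z\kappa\sqrt s\,\|\Delta_H\|
\le2z\|\Delta\|_{2,1}+z\sqrt s\,\|U\Delta\| .
\]
Let $J=J(\beta^*)$. The conditions \eqref{kkt} imply
\[
\ip{W-U\Delta}{U\Delta}\ge\rho(\|\htheta\|_{2,1}-\|\theta^*\|_{2,1})
\ge\rho(\|\Delta_{J^c}\|_{2,1}-\|\Delta_J\|_{2,1}).
\]
Together, the last two displays yield
\begin{equation}\label{basic}
\|U\Delta\|^2\le\frac\rho6\sqrt s\,\|U\Delta\|
+\frac{2\rho}3\big(2\|\Delta_J\|_{2,1}-\|\Delta_{J^c}\|_{2,1}\big).
\end{equation}
Let $J'$ index the $s$ largest norms $\|\Delta^j\|$. We shall use that
\begin{equation}\label{tail}
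\|\Delta_{J'^c}\|^2\le\|\Delta_{J'}\|_{2,1}\|\Delta_{J'^c}\|_{2,1}/s .
\end{equation}

Suppose first that $\|\Delta_{J^c}\|_{2,1}\le3\|\Delta_J\|_{2,1}$. Then
$\|\Delta_J\|_{2,1}\le\sqrt s\,\|U\Delta\|/\kappa$. The cone condition also
holds for $J'$, so \eqref{tail} gives
$\|\Delta\|\le2\|\Delta_{J'}\|\le2\|U\Delta\|/\kappa$. From \eqref{basic} we
obtain, in turn,
\begin{equation}\label{three}
\|U\Delta\|\le\frac{3\rho\sqrt s}{2\kappa},\qquad
\|\Delta\|_{2,1}\le\frac{6\rho s}{\kappa^2},\qquad
\|\Delta\|\le\frac{3\rho\sqrt s}{\kappa^2}.
\end{equation}
In the opposite case the bracket in \eqref{basic} is at most
$-\|\Delta\|_{2,1}/4$. Hence $\|U\Delta\|\le\rho\sqrt s/6$ and
$\|\Delta\|_{2,1}\le\rho s/6$. Lemma \ref{lem:RE} and \eqref{tail} then give
$\|\Delta\|\le\rho\sqrt s/(2\kappa)$, so \eqref{three} holds again. Dividing
\eqref{three} by $\sqrt{nT}$ proves \eqref{pred}--\eqref{est2}.
\end{proof}

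We draw three consequences.

\begin{enumerate}
\item {\it Two moments give the Gaussian rate.} If $\Lmax$, $1/\kappa$ and
$1/\delta$ are bounded, the squared errors in \eqref{pred} and \eqref{est2} are
of order
\[
\frac{\sigma^2s}n\Big(1+\frac{\log(eM/s)}T\Big).
\]
This is the minimax lower bound for Gaussian noise when $s\le M/2$ and the
sparse eigenvalues of the design are bounded above and below
\cite[Theorem 6.1]{LPGT}. The dimension disappears once $T\ge\log M$. One may
always replace $s_0$ by $1$ in \eqref{rate}, and then the tuning involves
neither $s$ nor $\kappa$.

\item {\it The dimension also disappears under the assumptions of
\cite{LPTG}.} That paper requires only $\Lbar\le c'$. We can then take
$\Lmax\le\min(n,c'T)$, so that
\[
r=\frac{c'}\delta+\min\Big\{\frac n{T\log(en)},\ \frac{c'}{\log(eT)}\Big\}
\log(eM)
\]
is admissible. The term containing $M$ tends to zero as $T$ grows, uniformly in
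$n$.

\item {\it For bounded designs, heavy tails affect only the confidence level.}
The price of finite variance is the factor $1/\delta$, and this factor does not
multiply $\log M$. For unbounded designs the dimension can still enter through
$\Lbar$.
\end{enumerate}

\section{Lower bound}\label{sec:lower}

We now show that both terms in \eqref{rate} are necessary for the group Lasso,
even if $\lambda$ is chosen with knowledge of the noise and of $\beta^*$. The
reason is that no tuning brings the squared error below a constant multiple of
$sZ_{(s)}^2$.

\begin{lemma}\label{lem:lower}
Let $\mu\le1/(14s)$, let the noise be bounded and symmetric, and let $z>0$.
There is $\beta^*$ with $M(\beta^*)=s$ such that, with probability at least
$\frac12\Pr(Z_{(s)}\ge z)$, all solutions of \eqref{gl} for all $\lambda>0$
satisfy $\|X(\hbeta-\beta^*)\|^2\ge sz^2/72$.
\end{lemma}

\begin{proof}
Let $J=\N_s$. Set $\theta^*_{1j}=b$ for $j\in J$ and all other coefficients to
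zero. Here $b$ is a constant with $b\ge z\sqrt s$ and $b\ge\|W\|^2/z$ almost
surely. The $Z_j$ do not change when $W$ is replaced by $-W$. Hence, with the
stated probability, $Z_{(s)}\ge z$ and $\sum_{j\in J}\ip{u_{1j}}{W_1}\le0$. We
argue on this event. By Lemma \ref{lem:coh},
\begin{equation}\label{upperev}
\|(U\trans U\Delta)_H\|^2\le2\|U\Delta\|^2\qquad\text{for }|H|\le s .
\end{equation}

If $\rho\le z/2$, then \eqref{kkt} gives $\|(U\trans U\Delta)^j\|\ge z/2$ for
at least $s$ indices $j$. By \eqref{upperev}, $\|U\Delta\|^2\ge sz^2/8$.

If $\rho>z/2$ and $\|\Delta_J\|\le b/2$, then $\htheta^j\ne0$ and
$\htheta_{1j}/\|\htheta^j\|\ge1/3$ for $j\in J$. Summing the equalities in
\eqref{kkt}, we get $\sum_{j\in J}(U\trans U\Delta)_{1j}\le-s\rho/3$. By
\eqref{upperev}, $\|U\Delta\|^2\ge s\rho^2/18\ge sz^2/72$.

If $\rho>z/2$ and $\|\Delta_J\|>b/2$, we compare the values of the objective at
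$\htheta$ and $\theta^*$. This gives
\[
\|\Delta_{J^c}\|_{2,1}\le\|\Delta_J\|_{2,1}+\frac{\|W\|^2}{2\rho}
\le\|\Delta_J\|_{2,1}+b\le3\|\Delta_J\|_{2,1}.
\]
Lemma \ref{lem:coh} then yields
$\|U\Delta\|^2\ge\|\Delta_J\|^2/2\ge sz^2/8$.
\end{proof}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let
$0<\delta\le1/16$, let $L_1,\dots,L_T$ be positive integers dividing $n$, and
suppose that
\[
M\ge s(2\Lmax)^C,\qquad n\ge C\Lmax s^2\log(MT).
\]
Then there are a design with $\mu\le1/(14s)$, a symmetric noise, and a vector
$\beta^*$ with $M(\beta^*)=s$, such that Assumption \ref{ass:main} holds,
Assumption \ref{ass:RE} holds with $\kappa^2=1/2$, and with probability at
least $\delta$ all solutions of \eqref{gl} for all $\lambda>0$ satisfy
\[
\frac1{nT}\|X(\hbeta-\beta^*)\|^2\ge c\,\frac{\sigma^2s}n
\Big(\frac{\Lbar}\delta+\frac{\Lmax}{\log(e\Lmax)}\,\frac{\log(M/s)}T\Big).
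\]
\end{theorem}

\begin{proof}
Take $\sigma=1$. We draw the design at random, independently of the noise.
Divide the rows of task $t$ into $n/L_t$ cells of $L_t$ rows. Independently for
each task, column and cell, choose a row of the cell and a sign uniformly at
random. Put $\pm\sqrt{L_t/n}$ at that position of $u_{tj}$, and zeros in the
rest of the cell. Every such design satisfies Assumption \ref{ass:main}. By
Hoeffding's inequality,
\[
\Pr\Big(\mu>\frac1{14s}\Big)\le TM^2\exp\Big(-\frac n{392\Lmax s^2}\Big)
\le\frac14
\]
if $C$ is large enough. We also take $C\ge128$, so that
\[
m=\Big\lfloor\frac{\log(M/s)}{4\log(2\Lmax)}\Big\rfloor\ge32 .
\]

Let $W_{ti}=\pm p_t^{-1/2}$ with probability $p_t/2$ each, and $W_{ti}=0$
otherwise. Call a cell {\it occupied} if it contains a nonzero noise value. We
consider two choices of the $p_t$.

(a) Let $p_t=8\delta L_t/(nT\Lbar)$. Then $\sum_tnp_t=8\delta$. With
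probability at least $8\delta(1-8\delta)\ge4\delta$, exactly one noise value is
nonzero. Its task $t$ has $k=1$ occupied cell. Put $z^2=T\Lbar/(8\delta)$.

(b) Let all $p_t=m/n$, and consider a task $t$ with $L_t=\Lmax$. Since
$p_tL_t\le1$, its number $k$ of occupied cells is binomial with mean in
$[m/2,m]$. By Chebyshev's inequality, $m/4\le k\le2m$ with probability at least
$1-16/m\ge4\delta$. Put $z^2=m\Lmax/16$.

In both cases, with probability at least $4\delta$ there is a task $t$ with
$k\le2m$ occupied cells and $k\sqrt{L_t/(np_t)}\ge z$. Condition on such a
noise vector. Call the column $u_{tj}$ {\it aligned} if, in each occupied cell,
it has chosen a row with nonzero noise and the sign of that noise. For an
aligned column,
\[
Z_j\ge\ip{u_{tj}}{W_t}=k\sqrt{L_t/(np_t)}\ge z .
\]
The columns are aligned independently, each with probability at least
$(2\Lmax)^{-2m}\ge\sqrt{s/M}$. The number of aligned columns is thus binomial
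with mean at least $\sqrt{sM}\ge16s$. By Chebyshev's inequality it is at least
$s$ with probability at least $3/4$.

Consequently $\Pr(\mu\le1/(14s),\ Z_{(s)}\ge z)\ge2\delta$. Some fixed design
therefore has $\mu\le1/(14s)$ and $\Pr(Z_{(s)}\ge z)\ge2\delta$. It remains to
apply Lemmas \ref{lem:coh} and \ref{lem:lower}, using whichever of (a) and (b)
gives the larger $z$.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} show which part of the conclusion of
\cite{LPTG} is correct. Take $L_1=T$ and $L_2=\dots=L_T=1$, so that $\Lbar<2$.
For large $n$, the worst-case error of the group Lasso at a fixed confidence
level is then of order
\[
\frac{\sigma^2s}n\Big(1+\frac{\log(M/s)}{\log(eT)}\Big).
\]
Thus a bound on $\Lbar$ alone removes the dimension only when $T$ is a power of
$M/s$, whereas a bound on $\Lmax$ removes it when $T$ is of order $\log(M/s)$.
We stress that Theorem \ref{th:lower} concerns the group Lasso and is not a
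bound for all estimators.

\section{Selection of the sparsity pattern}\label{sec:select}

The selectors of \cite{LPTG,LPGT} threshold the group Lasso. Even for Gaussian
noise, their guarantees require $n\|\beta^{*j}\|^2$ to be at least of order
$\sigma^2T$, the mean of $Z_j^2$. Theorem \ref{th:max} says that the
fluctuations are only of order $\sqrt{T\log M}+\log M$ once the diagonal terms
are removed. To exploit this we need quadratic statistics that have zero
diagonal and are unaffected by the variables already selected.

\begin{assumption}\label{ass:coh}
The coherence satisfies $\mu\le1/(7s)$, the entries of $X$ are bounded in
absolute value by $K$, and $n\ge100K^4s^2$.
\end{assumption}

The first condition follows from Assumption 4.1 of \cite{LPTG}. If $M\ge2n$, it
already forces $n\ge24s^2$, by the Welch bound $\mu^2\ge(M-n)/(n(M-1))$. Note
also that $K\ge1$.

Let $A\subseteq\N_M$ with $|A|\le s$. Denote by $\Pi_t$ the orthogonal
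projector in $\R^n$ onto the orthogonal complement of $\{u_{tk}:k\in A\}$, and
by $\circ$ the entrywise product. For $j\notin A$ put $g_{tj}=\Pi_tu_{tj}$, and
define $d_{tj}\in\R^n$ and $B_{tj}$ by
\begin{equation}\label{defB}
(\Pi_t\circ\Pi_t)d_{tj}=g_{tj}\circ g_{tj},\qquad
B_{tj}=g_{tj}g_{tj}\trans-\Pi_t\diag(d_{tj})\Pi_t .
\end{equation}
Lemma \ref{lem:expand} shows that the linear system has a unique solution. The
symmetric matrix $B_{tj}$ has zero diagonal, and $B_{tj}u_{tk}=0$ for $k\in A$.
Set
\[
V_j(A)=\sum_{t=1}^Ty_t\trans B_{tj}y_t .
\]
Given a threshold $\tau$, start from $A=\emptyset$. While $|A|<s$ and
$\max_{j\notin A}V_j(A)>\tau$, add a maximizing index to $A$. Let $\hat J$ be
the final set. It is computed in polynomial time.

The sets visited by this procedure depend on the noise, and a union bound over
them would replace $\log M$ by $s+\log M$. We avoid this loss by an expansion.
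Fix $J$ with $|J|\le s$. An array $f$ that depends on $A\subseteq J$ can be
written uniquely as $f(A)=\sum_{S\subseteq A}f_S$. Define
\[
[f]=\sum_{S\subseteq J}|f_S|_\infty ,
\]
where $|\cdot|_\infty$ is the largest absolute entry, over all indices of
tasks, variables and observations. This is a norm, and it dominates
$\max_A|f(A)|_\infty$. Suppose that each entry of $f$ is a sum of $N$ products
of a fixed entry of $f'$ and a fixed entry of $f''$. Multiplying out the
expansions gives
\begin{equation}\label{algebra}
[f]\le N[f'][f''] .
\end{equation}

\begin{lemma}\label{lem:expand}
Let Assumption \ref{ass:coh} hold, and put $a=K/\sqrt n$. For every
$A\subseteq J$ the matrices $\Pi_t\circ\Pi_t$ are invertible. For $j,k\notin A$
define $q_{tjk}=B_{tj}u_{tk}-I\{j=k\}g_{tj}$. The arrays $g,B,q$ can be
extended to all $j,k\in\N_M$ in such a way that every $B_{tj}$ has zero
diagonal and
\[
[g]\le2a,\qquad[B]\le16a^2,\qquad[q]\le a/s .
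\]
Moreover, for $j,k\notin A$ we have $|d_{tj}|_\infty\le8a^2$ and
$|\ip{g_{tj}}{u_{tk}}-I\{j=k\}|\le1/(6s)$.
\end{lemma}

\begin{proof}
We omit the index $t$; every bound on a coefficient below is uniform in $t$.
Let $c_{jk}=\ip{u_j}{u_k}$ for $j\ne k$, and $c_{jj}=0$. For a sequence
$\pi=(k_0,\dots,k_l)$ with $l\ge0$, put
$c_\pi=(-1)^lc_{k_0k_1}\cdots c_{k_{l-1}k_l}$. Let $P=I-\Pi$ and
$\gamma_{jk}=\ip{g_j}{u_k}-I\{j=k\}$. The Neumann series for the inverse of the
Gram matrix of $\{u_k:k\in A\}$ gives, for $j,k\notin A$,
\[
P=\sum_\pi c_\pi u_{k_0}u_{k_l}\trans,\qquad
g_j=u_j-\sum_\pi c_\pi c_{k_lj}u_{k_0},\qquad
\gamma_{jk}=c_{kj}-\sum_\pi c_{kk_0}c_\pi c_{k_lj},
\]
where $\pi$ runs over all finite sequences in $A$. We take the last two
formulas as definitions when $j$ or $k$ lies in $A$. Each term is a fixed array
that is present exactly when $\{k_0,\dots,k_l\}\subseteq A$. Since
$|c_\pi|\le\mu^l$ and $\sum_{l\ge0}s^{l+1}\mu^l\le7s/6$,
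\[
[P]\le2sa^2,\qquad[g]\le2a,\qquad[\gamma]\le7\mu/6\le1/(6s).
\]

Next, $\Pi\circ\Pi=I-{\cal H}$, where
$({\cal H}d)(i)=2P(i,i)d(i)-\sum_{i'}P(i,i')^2d(i')$. Assumption \ref{ass:coh}
gives $sa^2\le1/100$ and $ns^2a^4\le1/100$, so that $2[P]+n[P]^2\le1/2$. Thus
${\cal H}$ has norm at most $1/2$, both for $|\cdot|_\infty$ and, by
\eqref{algebra}, for $[\,\cdot\,]$. In particular $\Pi\circ\Pi$ is invertible.
Define $d_j$ and $B_j$ by \eqref{defB} for all $j$. Then $B_j$ has zero
diagonal, and
\[
[d]\le2[g]^2\le8a^2,\qquad
[B]\le[g]^2+(1+2[P]+n[P]^2)[d]\le16a^2 .
\]
Finally, $q_{jk}=\gamma_{jk}g_j-\Pi(d_j\circ g_k)$ for $j,k\notin A$, and we
extend $q$ by this formula. Therefore
\[
[q]\le[\gamma][g]+(1+n[P])[d][g]\le\frac a{3s}+48sK^2a^3\le\frac as .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:select}
Consider the model \eqref{model} with $M(\beta^*)\le s$, under Assumptions
\ref{ass:main} and \ref{ass:coh}. Let $0<\delta<1$ and
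\[
\psi=\sqrt{T\log M}+\log M+\min(s,T),\qquad\tau=C_0K^2\sigma^2\psi/\delta,
\]
where $C_0$ is a sufficiently large absolute constant. If
$n\|\beta^{*j}\|^2\ge4\tau$ for every $j\in J(\beta^*)$, then
$\hat J=J(\beta^*)$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:expand} with $J=J(\beta^*)$. For $k\in J$ put
$\omega_{tk}=\theta^*_{tk}/\|\theta^{*k}\|$. Define
\begin{align*}
N_1&=\max_{A\subseteq J}\max_{j\in J}
\Big|\sum_t\omega_{tj}\ip{g_{tj}}{W_t}\Big|
+\sum_{k\in J}\max_{A\subseteq J}\max_{j\in\N_M}
\Big|\sum_t\omega_{tk}\ip{q_{tjk}}{W_t}\Big|,\\
N_2&=\max_{A\subseteq J}\max_{j\in\N_M}\Big|\sum_tW_t\trans B_{tj}W_t\Big| .
\end{align*}
In each term we expand the array and bound the maximum over $A$ by the sum over
$S\subseteq J$.

The coefficients $B_S$ are linear combinations of the arrays $B(A)$, so they
have zero diagonals. Apply Theorem \ref{th:max} to the $2M$ forms given by
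$\pm B_S$, with $a_{ti}^2=|B_S|_\infty$ and $v_t=n\sigma^2|B_S|_\infty$.
Summing over $S$, we obtain
\[
\E N_2\le64K^2\sigma^2\big(\sqrt{T\log(2M)}+\log(2M)\big).
\]
Consider next the contribution of $g_S$ to the first term of $N_1$. Bounding
the maximum of the squares by their sum shows that its second moment is at most
$sn\sigma^2|g_S|_\infty^2$. By the Cauchy--Schwarz inequality and Corollary
\ref{cor:max}, that moment is also at most
$n\sigma^2|g_S|_\infty^2(\sqrt T+2\sqrt{\log M})^2$. For fixed $k$ we have
$\sum_t\omega_{tk}^2=1$, so by Lemma \ref{lem:nem} the contribution of $q_S$
has second moment at most $2e(\log M)n\sigma^2|q_S|_\infty^2$. Minkowski's
inequality now gives
\[
(\E N_1^2)^{1/2}\le2K\sigma\big(\sqrt{\min(s,T)}+2\sqrt{\log M}\big)
+K\sigma\sqrt{2e\log M}.
\]
Thus $\E N_1^2+\E N_2\le CK^2\sigma^2\psi$. If $C_0$ is large enough, Markov's
inequality shows that $N_1\le\sqrt\tau/20$ and $N_2\le\tau/5$ with probability
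at least $1-\delta$. We argue on this event.

Suppose that the current set $A$ is a proper subset of $J$. Put
$b=\max_{k\in J\setminus A}\|\theta^{*k}\|\ge2\sqrt\tau$ and
$f_t=\sum_{k\in J\setminus A}\theta^*_{tk}u_{tk}$. For $j\notin A$ we have
$V_j(A)=\sum_t(f_t+W_t)\trans B_{tj}(f_t+W_t)$, and hence
\begin{equation}\label{noisepart}
\Big|V_j(A)-\sum_tf_t\trans B_{tj}f_t\Big|\le2bN_1+N_2\le b^2/10 .
\end{equation}
Lemma \ref{lem:coh} gives $\sum_t\|f_t\|^2\le2sb^2$. By the last statement of
Lemma \ref{lem:expand} and the triangle inequality in $\R^T$,
\[
\Big|\Big(\sum_t\ip{g_{tj}}{f_t}^2\Big)^{1/2}-\|\theta^{*j}\|\Big|\le\frac b6,
\qquad
\Big|\sum_tf_t\trans\Pi_t\diag(d_{tj})\Pi_tf_t\Big|\le16sa^2b^2\le0.16\,b^2 .
\]
Therefore $\sum_tf_t\trans B_{tj}f_t$ is at most $b^2/5$ for $j\notin J$. It is
at least $b^2/2$ for an index $j\in J\setminus A$ with $\|\theta^{*j}\|=b$. By
\eqref{noisepart},
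\[
\max_{j\notin J}V_j(A)\le0.3\,b^2,\qquad
\max_{j\in J\setminus A}V_j(A)\ge0.4\,b^2>\tau .
\]
So the procedure adds an element of $J$. By induction it reaches $A=J$. At that
point $V_j(J)\le N_2<\tau$ for all $j\notin J$, and it stops.
\end{proof}

The term $\min(s,T)$ is absorbed by the other two when $T\log M\ge s^2$ or
$T\le\log M$. By Assumption \ref{ass:coh} this includes the case $T\ge n$,
which is the multi-task regime emphasized in \cite{LPTG}. For fixed $K$ and
$\delta$, it is then enough that $\frac1T\|\beta^{*j}\|^2$ exceed a constant
multiple of
\[
\frac{\sigma^2}n\Big(\sqrt{\frac{\log M}T}+\frac{\log M}T\Big).
\]
This level tends to zero as $T$ grows, whereas Theorem 5.2 of \cite{LPTG}
requires $\sigma^2(\log M)^{1+\epsilon}/n$ for all $T$. The standard argument
below shows that the level is optimal for every design; compare
\cite{KLW,BMNT}. We make no claim that the term $\min(s,T)$ is necessary in the
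remaining range.

\begin{proposition}
Let $M\ge16$ and let the $W_{ti}$ be Gaussian with variance $\sigma^2$. For
every design with columns of norm $\sqrt n$ and every selector $\tilde J$,
there is $\beta^*$ with a single nonzero group $\beta^{*j}$ such that
\[
n\|\beta^{*j}\|^2=\frac{\sigma^2}4\max\big(\sqrt{T\log M},\log M\big)
\qquad\text{and}\qquad\Pr(\tilde J\ne\{j\})\ge\frac12 .
\]
\end{proposition}

\begin{proof}
Put $\nu=\frac14\max(\sqrt{T\log M},\log M)$. Let $P_0$ be the law of $W$. Let
$P_j$ be the law of $y$ when $\theta^*_{tj}=\eps_t\sigma\sqrt{\nu/T}$ and the
other groups vanish, averaged over the signs. The Kullback--Leibler divergence
of $P_j$ from $P_0$ is at most
\[
\log\int\Big(\frac{dP_j}{dP_0}\Big)^2dP_0=T\log\cosh\frac\nu T
\le\min\Big(\nu,\frac{\nu^2}{2T}\Big)\le\frac{\log M}4 .
\]
By Fano's inequality, the probability of error averaged over $j$ and the signs
is at least $3/4-\log2/\log M\ge1/2$.
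\end{proof}

\appendix
\section{Auxiliary results}

Three known facts were used above. The first is the Lee--Yang theorem
\cite{LY}, in its form with site-dependent fields; see also \cite{LS}.

\begin{lemma}\label{lem:LY}
Let $b_{ik}\ge0$ for $1\le i<k\le n$, and let $h_1,\dots,h_n$ be complex
numbers with positive real parts. Then
\[
\E\exp\Big(\sum_{i<k}b_{ik}\eps_i\eps_k+\sum_ih_i\eps_i\Big)\ne0 .
\]
\end{lemma}

The second is Nemirovski's inequality, with the constant obtained in
\cite{DGVW}.

\begin{lemma}\label{lem:nem}
If $M\ge3$ and $Y_1,\dots,Y_N$ are independent centered random vectors in
$\R^M$, then
$\E|\sum_iY_i|_\infty^2\le(2e\log M-e)\sum_i\E|Y_i|_\infty^2$.
\end{lemma}

The third records two consequences of small coherence; compare Lemma 4.1 of
\cite{LPTG}.

\begin{lemma}\label{lem:coh}
If $s\mu\le1$, every matrix formed by at most $s$ of the columns
$u_{t1},\dots,u_{tM}$ has operator norm at most $\sqrt2$. If $7s\mu<1$,
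Assumption \ref{ass:RE} holds with $\kappa^2=1-7s\mu$.
\end{lemma}

\begin{proof}
The first claim is Gershgorin's theorem applied to the Gram matrix. For the
second, use $\sum_t|\Delta_{tj}\Delta_{tk}|\le\|\Delta^j\|\|\Delta^k\|$. On the
cone this gives
\[
\|U\Delta\|^2\ge\|U\Delta_J\|^2+2\ip{U\Delta_J}{U\Delta_{J^c}}
\ge\|\Delta_J\|^2-7\mu\|\Delta_J\|_{2,1}^2\ge(1-7s\mu)\|\Delta_J\|^2 .\qedhere
\]
\end{proof}

\end{document}
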